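# A Short Proof of the Path Complexity Bound for Convex Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Giesen, Jaggi and Laue proved that a parameterized convex problem over positive semidefinite matrices of unit trace has an $\varepsilon$-approximate solution path with $O(1/\varepsilon)$ constant pieces, provided that its gradient is Lipschitz in the parameter. We derive their theorem, with a smaller constant, from one application of the Cauchy-Schwarz inequality. The proof needs no auxiliary lemmas and no eigenvalue perturbation theory. A separate argument determines the worst-case number of pieces exactly.

## 1 Introduction

We want to know how many matrices it takes to solve all of the problems

$$\min_{X\in\mathcal D} f_t(X),\qquad \mathcal D:=\{X\in\mathbb S^{n\times n} : \mathrm{Tr}(X)=1,\ X\succeq 0\}, \tag{1}$$

for $t\in[t_{\min},t_{\max}]$, up to a duality gap of $\varepsilon>0$. Each $f_t$ is convex and continuously differentiable, and

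$$\|\nabla f_t(X)-\nabla f_s(X)\|_F\le L\,|t-s| \tag{2}$$

for all $X\in\mathcal D$ and all parameter values $s,t$.

**Motivation and Applications.** Nuclear norm regularized problems such as matrix completion can be written in the form (1), with $t$ controlling the regularization. The main theorem of [Giesen et al., 2012a, Theorem 6] states that for every $\gamma>1$, the parameter range splits into at most

$$\left\lceil \frac{2L\gamma}{\gamma-1}\cdot\frac{t_{\max}-t_{\min}}{\varepsilon}\right\rceil \tag{3}$$

intervals, on each of which one matrix is accurate enough. The whole regularization path is thus represented by a short list of candidates.

**Contributions.** We give a simpler proof of this theorem under the same hypotheses, with $1/\sqrt2$ in place of $2\gamma/(\gamma-1)$. The original proof follows the two terms of the duality gap separately as the parameter moves, and controls one of them by Weyl's perturbation theorem. We instead take a minimizer at the midpoint of an interval and test its optimality in a single direction. The complete argument is the proof of Theorem 4.

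Two supplements follow, neither of which that proof uses. We show that the best possible constant is $1/(2\sqrt2)$, and we recover the guarantee for path tracking with inexact solvers.

**Related Work.** Piecewise constant paths of complexity $O(1/\varepsilon)$ were introduced for vector problems by [Giesen et al., 2010], who also addressed the optimality of this order; see also [Jaggi, 2011a]. For Problem (1), the simplest earlier proof known to us is that of [Giesen et al., 2012a]. Under other hypotheses and error measures, $O(1/\sqrt\varepsilon)$ pieces suffice [Mairal and Yu, 2012, Giesen et al., 2012b].

The ingredients of our proof are standard. The reading of the gap as a linearization is mentioned in [Giesen et al., 2012a, Section 2], though not used in their proof. It is developed in [Jaggi, 2011b], where the semidefinite case is credited to Laue. Its link to first-order optimality is classical, see for example [Pokutta, 2023]. Using a solution on both sides of its parameter value is the idea behind the bilateral paths of [Ndiaye et al., 2019]. We are not aware of an earlier determination of the exact constant.

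**Notation.** The space $\mathbb S^{n\times n}$ of real symmetric matrices carries the inner product $A\bullet B=\mathrm{Tr}(AB)$ and the norm $\|A\|_F=\sqrt{A\bullet A}$. The largest eigenvalue of $A$ is $\lambda_{\max}(A)$. We put $T:=t_{\max}-t_{\min}$ and assume $L,T>0$. (If $LT=0$, one interval suffices, and all bounds including (3) are to be read as $1$.)

## 2 The Duality Gap

We measure accuracy exactly as in [Giesen et al., 2012a].

**Definition 1.** *The duality gap of $X\in\mathcal D$ at parameter $t$ is*

$$g_t(X):=\lambda_{\max}(-\nabla f_t(X))+X\bullet\nabla f_t(X).$$

**Definition 2.** *An $\varepsilon$-approximation at $t$ is a matrix $X\in\mathcal D$ with $g_t(X)\le\varepsilon$.*

For convex $f_t$, the gap bounds the error $f_t(X)-\min_{\mathcal D}f_t$. This explains the definitions, but we will not need it.

## 3 Approximating Solution Paths

**Definition 3.** *The $\varepsilon$-approximation path complexity of Problem (1) is the least $N$ for which there are a partition of $[t_{\min},t_{\max}]$ into intervals $I_1,\dots,I_N$ and matrices $X_1,\dots,X_N$ such that $X_k$ is an $\varepsilon$-approximation at every $t\in I_k$.*

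### 3.1 Stability of Minimizers

**Theorem 4.** *Under condition (2), the $\varepsilon$-approximation path complexity of Problem (1) is at most*

$$\left\lceil \frac{LT}{\sqrt2\,\varepsilon}\right\rceil .$$

*In particular, it is at most (3) for every $\gamma>1$.*

*Proof.* Cut the range into $\lceil LT/(\sqrt2\,\varepsilon)\rceil$ intervals of equal length. Let $s$ be the midpoint of one of them, and let $X$ minimize $f_s$ over the compact set $\mathcal D$. Every $t$ in this interval satisfies $\sqrt2L|t-s|\le\varepsilon$.

Given such a $t$, take a unit eigenvector $v$ of $-\nabla f_t(X)$ for its largest eigenvalue, and put $H:=X-vv^T$. The eigenvalues of $X$ are nonnegative and sum to one, so

$$\|H\|_F^2=\|X\|_F^2-2v^TXv+1\le2 .$$

The segment from $X$ to $vv^T$ lies in $\mathcal D$, so the derivative of $f_s$ along it is nonnegative at the minimizer $X$. That is, $H\bullet\nabla f_s(X)\le0$. Hence, by Cauchy-Schwarz and (2),

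$$g_t(X)=H\bullet\nabla f_t(X)\le H\bullet\big(\nabla f_t(X)-\nabla f_s(X)\big)\le\sqrt2L|t-s|\le\varepsilon. \qquad\square$$

**Comparison.** Of the original argument, only Cauchy-Schwarz, the bound $\|X\|_F\le1$ and the subdivision of the range remain. The two stability lemmas, Weyl's theorem, the comparison of the spectral and Frobenius norms, and the second accuracy level $\varepsilon/\gamma$ are gone.

Weyl's theorem is not reproved along the way either. We never compare the eigenvalues of two matrices, and we do not even use the variational characterization of $\lambda_{\max}$. The proof also supplies its own starting solutions, whose existence the original proof takes as given.

### 3.2 Optimality

Theorem 4 loses only a factor of two. To remove this factor we need a better matrix than the midpoint minimizer. We obtain it from the Knaster-Kuratowski-Mazurkiewicz lemma in the following form.

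**Lemma 5** ([Fan, 1961]). *Let $K$ be a nonempty compact convex subset of a Euclidean space, and let $F(Y)\subseteq K$ be closed for each $Y\in K$. If $\mathrm{conv}\{Y_1,\dots,Y_m\}\subseteq\bigcup_iF(Y_i)$ for all finite choices of $Y_i\in K$, then all the sets $F(Y)$ have a common point.*

The pairing of terms in the next proof is borrowed from the theory of monotone operators, see [Debrunner and Flor, 1964, Lassonde, 2015].

**Theorem 6.** *Fix $n\ge2$, $L$, $\varepsilon$ and the parameter range. The largest $\varepsilon$-approximation path complexity among all instances of Problem (1) satisfying (2) is exactly*

$$N:=\left\lceil\frac{LT}{2\sqrt2\,\varepsilon}\right\rceil .$$

*Proof.* For the upper bound, let $I$ be a parameter interval of length $|I|\le2\sqrt2\,\varepsilon/L$. For $Y\in\mathcal D$ consider the closed set

$$F(Y):=\{X\in\mathcal D:(X-Y)\bullet\nabla f_t(X)\le\varepsilon\text{ for all }t\in I\}.$$

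A common point of these sets is an $\varepsilon$-approximation throughout $I$, as we see by taking $Y=vv^T$ as before. So it suffices to check the hypothesis of Lemma 5.

Suppose that a convex combination $X=\sum_ip_iY_i$ lies in none of the $F(Y_i)$. Then there are $t_i\in I$ such that $G_i:=\nabla f_{t_i}(X)$ satisfies $(X-Y_i)\bullet G_i>\varepsilon$. Since $Y_i\bullet Y_j\ge0$ and $\|Y_i\|_F\le1$, we have $\|Y_j-Y_i\|_F\le\sqrt2$. Therefore

$$\begin{aligned}
\varepsilon<\sum_ip_i(X-Y_i)\bullet G_i&=\sum_{i<j}p_ip_j\,(Y_j-Y_i)\bullet(G_i-G_j)\\
&\le\sqrt2L\sum_{i<j}p_ip_j|t_i-t_j| .
\end{aligned}$$

Let $P(u):=\sum_{i:\,t_i\le u}p_i$. The pairs $t_i,t_j$ separated by $u$ have total weight $P(u)(1-P(u))$, so the last sum equals $\int_IP(u)(1-P(u))\,du\le|I|/4$. This gives $\varepsilon<\sqrt2L|I|/4\le\varepsilon$, a contradiction.

For the lower bound, let $A:=\mathrm{diag}(1,-1,0,\dots,0)$ and write $x:=A\bullet X$, which lies in $[-1,1]$ for $X\in\mathcal D$. Given $0<\delta<1$, put $\tau:=\max(|t_{\min}|,|t_{\max}|)$ and $M:=(\varepsilon+L\tau)/\delta$, and define

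$$f_t(X):=\frac M2x^2-\frac{L}{\sqrt2}\,tx .$$

This function is convex, and $\nabla f_t(X)=rA$ with $r:=Mx-Lt/\sqrt2$. Thus (2) holds, and $g_t(X)=|r|+rx$.

If $X$ is an $\varepsilon$-approximation at some $t$ in the range, then $rx\le\varepsilon$. It follows that $Mx^2\le\varepsilon+L\tau$, that is, $x^2\le\delta$. For such an $X$, the condition $g_t(X)\le\varepsilon$ reads

$$-\frac{\varepsilon}{1-x}\le r\le\frac{\varepsilon}{1+x}.$$

It confines $t$ to an interval of length

$$\frac{2\sqrt2\,\varepsilon}{L(1-x^2)}\le\frac{2\sqrt2\,\varepsilon}{L(1-\delta)} .$$

Hence at least $(1-\delta)LT/(2\sqrt2\,\varepsilon)$ intervals are needed. For small enough $\delta$ this exceeds $N-1$. $\square$

### 3.3 Algorithms with Inexact Solvers

Exact minimizers are convenient for counting intervals, but the argument does not depend on them. Let $X\in\mathcal D$ be arbitrary, and define $v$ and $H$ as in the proof of Theorem 4. Then $\|H\|_F^2\le1+\|X\|_F^2$. Also $H\bullet\nabla f_s(X)\le g_s(X)$, because $v^TBv\le\lambda_{\max}(B)$ for every symmetric $B$. The same chain of inequalities now gives

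$$g_t(X)\le g_s(X)+\sqrt{1+\|X\|_F^2}\;\|\nabla f_t(X)-\nabla f_s(X)\|_F .$$

The square root is at most $1+\|X\|_F$, which justifies the step rule of [Giesen et al., 2012a, Algorithm 1]. It is also at most $\sqrt2$, so an $\frac\varepsilon\gamma$-approximation at $s$ remains an $\varepsilon$-approximation whenever $|t-s|\le\varepsilon(1-1/\gamma)/(\sqrt2L)$. Moving from left to right with this step length, any solver that returns $\frac\varepsilon\gamma$-approximations covers the range in at most

$$\left\lceil\frac{\sqrt2L\gamma}{\gamma-1}\cdot\frac T\varepsilon\right\rceil$$

calls, which is again within (3).

## 4 Conclusions

The $O(1/\varepsilon)$ bound on the path complexity follows from first-order optimality and the Cauchy-Schwarz inequality, and the same estimate covers inexact solvers. The exact worst case is $\lceil LT/(2\sqrt2\,\varepsilon)\rceil$. Our proof of this last bound is an existence argument and does not provide an algorithm attaining it.
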